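# One-Bit Brokerage and the Value of a Spread

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online brokerage when the broker only finds out whether a trade took place. In each round, two traders without fixed buyer or seller roles arrive, with valuations drawn i.i.d. from an unknown density bounded by $M$. If both traders' responses are observed, the optimal regret over $T$ rounds is known to be of order $\sqrt{MT}$. With one bit, excess demand and excess supply look the same. We determine the cost of this ambiguity, up to constant factors:

- With a single posted price, the minimax regret is $\min\{MT^{5/7},\,M^{1/6}T^{5/6},\,T\}$ for all $M\ge2$ and all $T$.
- If the broker may quote a bid and an ask at most $s$ apart, the minimax regret is $\min\{MT^{5/7},\,(MT)^{3/5}s^{-2/5},\,\sqrt{MT}/s\}$ for all $s\in[0,1]$ and $T\ge M^7$.

If the density is also bounded away from zero, the optimal single-price rate is $\sqrt T\log T$.

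## 1 Introduction

In many over-the-counter markets, the same participant buys when the price is low and sells when it is high. Bolić, Cesari, and Colomboni [1] introduced an online learning model for brokerage between such traders. They showed that the best price is the mean valuation, and that a broker who sees which side each trader takes can learn it with regret of order $\sqrt{MT}$.

A record of completed transactions contains less information than that. When a deal fails, the record does not say whether both traders wanted to buy or both wanted to sell. It therefore does not say whether the price was too low or too high.

We ask whether a broker can learn from this record alone. For bilateral trade with fixed roles and a single price, the answer is known to be no [5]. In brokerage the answer is yes, because the two traders are symmetric, but learning is polynomially slower than with two bits. A bid–ask spread speeds it up, and we determine by how much.

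### 1.1 Setting

Fix a maximum spread $s\in[0,1]$. A *quote* is a pair $(p,q)\in[0,1]^2$ with $p\le q\le p+s$. In each round $t=1,\dots,T$:

1. Two traders with private valuations $V_{2t-1}$ and $V_{2t}$ arrive.
2. The broker posts a quote $(P_t,Q_t)$. Either trader may sell at $P_t$ or buy at $Q_t$.
3. A trade occurs if one trader is willing to sell and the other to buy.
4. The broker observes only
$$Z_t:=\mathbb I\{\min(V_{2t-1},V_{2t})\le P_t\le Q_t\le\max(V_{2t-1},V_{2t})\}.$$

The valuations are i.i.d. with an unknown law $\nu$. We write $\mathcal D_M$ for the laws on $[0,1]$ with density at most $M$, and assume $M\ge2$. The reward is the gain from trade $|V_{2t-1}-V_{2t}|Z_t$. Let $G(p,q)$ be its expectation under the quote $(p,q)$. The regret and the minimax regret are
$$R_T^\nu:=T\max_{p}G(p,p)-\mathbb E\sum_{t=1}^TG(P_t,Q_t),\qquad R^\star_T(M,s):=\inf\sup_{\nu\in\mathcal D_M}R^\nu_T,$$
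where the infimum is over randomized algorithms that know $M$, $s$, and $T$.

The case $s=0$ is the protocol of [1] with one-bit feedback. It corresponds to strong budget balance, while $s=1$ corresponds to weak budget balance.

### 1.2 Overview of Our Contributions

We give an algorithm (Theorem 1) and a matching lower bound (Theorem 2). For $T\ge M^7$ they yield the following rates, up to numerical constants (Theorem 3).

| Maximum spread | Minimax regret |
|---|---|
| $0\le s\le T^{-2/7}/M$ | $MT^{5/7}$ |
| $T^{-2/7}/M\le s\le (MT)^{-1/6}$ | $(MT)^{3/5}s^{-2/5}$ |
| $(MT)^{-1/6}\le s\le1$ | $\sqrt{MT}/s$ |

A spread never increases the gain from trade of the round in which it is quoted. Even so, a spread that vanishes with $T$ can improve the regret polynomially, and a constant spread fully replaces the missing bit.

Theorem 3 also covers every horizon when $s=0$, and every $T\ge M^2$ when $s>0$. In particular, the single-price regret is linear for $T\le M$.

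Our hard instances have almost no mass near the median. If the density is bounded from below, the single-price rate improves to $\Theta(\sqrt T\log T)$ (Theorems 4 and 5). This is still strictly worse than the two-bit rate.

### 1.3 Techniques and Challenges

Let $F$ be the cdf of $\nu$ and let $h:=2F-1$. The best price is determined by $\int_0^1h$, whereas posting a price $p$ gives a noisy observation of $h(p)^2$.

**Single price.** Recovering $|h|$ to accuracy $\varepsilon$ takes $\varepsilon^{-4}$ observations. Recovering the sign of $h$ is harder. Suppose that, on a long interval, $h$ stays at $-\varepsilon$, rises across a window of width $\varepsilon/M$, and then stays at $+\varepsilon$. Moving the window shifts the best price by order $\varepsilon$, but the only trace of the window in the feedback is a dip of depth $\varepsilon^2$. Searching for it takes $(M/\varepsilon)\cdot\varepsilon^{-4}$ rounds. Balancing this against the cost $TM\varepsilon^2$ of a wrong price gives $MT^{5/7}$.

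**Spreads.** Quotes with a spread reveal the increments of $h$ over intervals of length $s$, so they expose steep windows. The adversary responds by widening the window to $s/\varepsilon$, until it fills a constant fraction of the interval. This accounts for the other two regimes.

Our algorithm matches these bounds by searching for an interval that minimizes an observable score. The score vanishes exactly when the interval contains a median. To avoid logarithmic losses, we use a multilevel estimator for averages of square roots and a mean-square analysis of successive halving.

### 1.4 Related Work

The closest work is [1], which introduced the model and proved the rates $M\log T$ under full feedback and $\sqrt{MT}$ under two-bit feedback. It also notes that a second price does not improve either rate. The optimality of the mean for symmetric bilateral trade appears in [10], and contextual brokerage is studied in [3, 4].

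Cesari and Colomboni [2] maximize the number of trades under full and two-bit feedback. The first identity in (2) below is their Median Lemma. For them the trade bit is the reward and the target is the median. For us it is the only observation, and the target is the mean.

One-bit feedback has been studied for bilateral trade with fixed roles. Cesa-Bianchi et al. [5, Section 8 of the arXiv version] show that a single price does not allow learning, even for independent valuations with bounded densities. With two prices and an unrestricted spread, regret $\widetilde O(T^{3/4})$ is achievable under bounded densities [5, 6]. Applied to the minimum and the maximum of our two valuations, this gives $\widetilde O(T^{3/4})$ for fixed $M$ and $s=1$. We improve this to $\sqrt{MT}$. We know of no earlier sublinear guarantee for one-bit brokerage with a single price, nor of earlier bounds in terms of the spread.

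Another line of work compensates for one-bit feedback by allowing subsidies in individual rounds [7, 9]. In the settings without density assumptions tabulated by Jin [8], one and two bits give the same rates up to logarithmic factors, as do strong and weak budget balance. Both equivalences fail here.

We borrow three ideas. Lemma 4 uses antithetic multilevel Monte Carlo [11, 12]. Lemma 5 is a mean-square version of median elimination [13]. Hiding information in one of many costly regions is the principle behind the multi-apple-tasting lower bound of [6].

## 2 Structural Results

Throughout, $f$ is the density of $\nu$ and $\mu$ is its mean. The function $h=2F-1$ is nondecreasing and $2M$-Lipschitz, with $h(0)=-1$ and $h(1)=1$. Since $\mu=\int_0^1(1-F)$,
$$\mu=\frac12-\frac12\int_0^1h .$$
The letters $c$ and $C$ denote positive numerical constants that may change from line to line.

The first lemma is essentially Theorem 1 of [1]. We include its short proof.

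**Lemma 1 (Gap).** *For every quote, $G(p,q)\le G(p,p)$. Moreover,*
$$\Delta(p):=G(\mu,\mu)-G(p,p)=2\int_p^\mu(\mu-x)f(x)\,dx .$$
*In particular, $\Delta$ is nonincreasing on $[0,\mu]$, nondecreasing on $[\mu,1]$, and*
$$0\le\Delta(p)\le\min\{M(p-\mu)^2,\,2|p-\mu|\}.$$

*Proof.* Any pair that trades at $(p,q)$ also trades at $(p,p)$. With $e:=\int_0^pxf(x)\,dx$, symmetry and independence give
$$G(p,p)=2\,\mathbb E\big[(V_2-V_1)\mathbb I\{V_1\le p\le V_2\}\big]=2F(p)(\mu-e)-2(1-F(p))e .$$
This equals $2\int_0^p(\mu-x)f(x)\,dx$, and the claims follow. ∎

Let $\tau(p,q)$ be the probability of a trade under the quote $(p,q)$.

**Lemma 2 (Observation).** *For $p\le q$, we have $\tau(p,q)=2F(p)(1-F(q))\le\frac12$. Consequently,*
$$1-2\tau(p,q)=h(q)-h(p)+h(p)h(q),\tag{1}$$
*and*
$$\begin{aligned}1-2\tau(p,p)&=h(p)^2,\\ 1-2\tau(p,p)-2\tau(q,q)+4\tau(p,q)&=\big(1-h(q)+h(p)\big)^2 .\end{aligned}\tag{2}$$

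*Proof.* Either trader can be the seller, and the two events are almost surely disjoint. Hence $\tau(p,q)=2F(p)(1-F(q))$, which is at most $\frac12$ because $F(p)\le F(q)$. Expanding $2\tau(p,q)=(1+h(p))(1-h(q))$ gives (1), and (2) follows by substitution. ∎

The next lemma recovers $\int h$ from absolute values and local increments. For $0\le x\le y\le1$, define
$$S(x,y):=|h(x)|+|h(y)|-\big(h(y)-h(x)\big),$$
$$\Phi(x,y):=-\int_0^x|h|+\int_y^1|h|-(y-x)|h(x)|+\int_x^y\big(h(u)-h(x)\big)\,du .$$

**Lemma 3 (Unfolding).** *We have $\big|\int_0^1h-\Phi(x,y)\big|\le S(x,y)$. Moreover, $S(x,y)=0$ if and only if $h(x)\le0\le h(y)$.*

*Proof.* Let $h^+$ and $h^-$ be the positive and negative parts of $h$. Then $S(x,y)=2h^+(x)+2h^-(y)$, which proves the second claim. Also,
$$\int_0^1h-\Phi(x,y)=2\int_0^xh^++2(y-x)h^+(x)-2\int_y^1h^- .$$
By monotonicity, the right-hand side lies between $-2h^-(y)$ and $2h^+(x)$. ∎

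We say that a quantity is estimated *to accuracy* $\eta\in(0,1]$ if the root-mean-square error, conditionally on the past, is at most $\eta$. Every estimate uses fresh rounds. The following two estimation lemmas are proved in the appendix.

**Lemma 4 (Square Root).** *Let $(X,Y)$ be a random pair with $|Y|\le5$ and $\mathbb E[Y\mid X]=z(X)^2$, where $\gamma\le z\le1$ for a known $\gamma\ge0$. Suppose we can draw copies of $X$ and, for each of them, conditionally independent copies of $Y$. Let $n\in\mathbb N$ and $\lambda:=\max\{\gamma,n^{-1/4}\}$. There is an estimator of $\mathbb E z(X)$ that uses at most $Cn$ copies of $Y$ and satisfies*
$$|\mathrm{bias}|\le\frac{C}{\lambda^3n},\qquad\mathrm{variance}\le\frac{C}{\lambda^2n}.$$
*In particular, $C\min\{\eta^{-4},(\gamma\eta)^{-2}\}$ copies suffice for accuracy $\eta$.*

**Lemma 5 (Halving).** *Let $\varepsilon\in(0,1]$. Suppose that, for every $\eta\le\varepsilon$, each of the numbers $S_1,\dots,S_B$ can be estimated to accuracy $\eta$ in $A\eta^{-4}$ rounds. Then $CAB\varepsilon^{-4}$ rounds suffice to select an index $\hat\imath$ with*
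$$\|S_{\hat\imath}-\min_iS_i\|_{L^2}\le30\varepsilon.$$

## 3 One-Bit Feedback

For $\varepsilon>0$, with the convention $1/0=\infty$, let
$$N(\varepsilon):=\min\Big\{\frac M{\varepsilon^5},\ \frac1{s\varepsilon^3},\ \frac1{s^2\varepsilon^2}\Big\},\qquad g(\varepsilon):=\min\{M\varepsilon^2,\varepsilon\}.$$
Here $N(\varepsilon)$ will be the cost of learning $\mu$ to accuracy $\varepsilon$, and $g(\varepsilon)$ the per-round cost of missing it by $\varepsilon$.

### 3.1 Upper Bound

We call $a<b$ *anchors* if $-\frac14\le h(a)\le-\frac18$ and $\frac18\le h(b)\le\frac14$. Outside the anchors, the first square in (2) is bounded away from zero. Between them, the second one is.

**Lemma 6.** *Let $U$ be a random price whose law is known to the broker.*

1. *Using single prices, $\mathbb E|h(U)|$ can be estimated to accuracy $\eta$ in $C\eta^{-4}$ rounds. If it is known that $|h(U)|\ge\frac18$, then $C\eta^{-2}$ rounds suffice.*
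2. *Let $a,b$ be anchors, and let $a\le x\le U\le y\le b$ with $y-x\le ks$ for some $k\in\mathbb N$. Then $\mathbb Eh(U)-h(x)$ can be estimated to accuracy $\eta$ in $Ck^2\eta^{-2}$ rounds.*
3. *By posting $x$ for $C\eta^{-4}\ln(2/\delta)$ rounds, one can determine $|h(x)|$ within $\eta$ with probability at least $1-\delta$.*
4. *Using single prices, anchors can be found with probability at least $1-1/T$ in $CM\ln(MT)$ rounds.*

*Proof.* For Item 1, apply Lemma 4 with $X=U$ and $Y=1-2Z$, where $Z$ is the bit obtained by posting $U$. By (2), $z=|h|$.

For Item 2, divide $[x,U]$ into $k$ equal cells, and let $X=[p,q]$ be one of them, chosen uniformly. Then $q-p\le s$. Post $(p,p)$, $(q,q)$, and $(p,q)$, obtain bits $Z,Z',Z''$, and set $Y=1-2Z-2Z'+4Z''$. By (2), Lemma 4 applies with
$$z(X)=1-h(q)+h(p)\in[\tfrac12,1].$$
The increments telescope, so $\mathbb Eh(U)-h(x)=k(1-\mathbb Ez(X))$. It suffices to estimate $\mathbb Ez(X)$ to accuracy $\eta/k$.

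For Item 3, estimate $h(x)^2$ within $\eta^2$ by Hoeffding's inequality, and take the square root of the positive part.

For Item 4, apply Item 3 with $\eta=0.02$ at every point of the uniform grid of mesh $1/\lceil100M\rceil$, with total failure probability at most $1/T$. Let $a$ and $b$ be the first and last grid points whose estimates are at most $0.2$.

Suppose all estimates are correct. Then $a$ and $b$ exist, because $h$ goes from $-1$ to $1$ in steps of at most $0.02$. We have $|h(a)|\le0.22$, so $a>0$. All grid points before $a$ have $|h|>0.18$. As $h(0)=-1$ and the steps are small, they all have $h<-0.18$. Thus $h(a)\in[-0.22,-0.16]$, and the argument for $b$ is symmetric. ∎

Our algorithm locates an interval with a small score $S$, estimates $\Phi$ for that interval, and commits to the resulting price.

---

**Algorithm 1: Locate–Integrate–Commit (LIC)**

**Input:** $M,s,T$, and $\varepsilon\in(0,1]$.

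**Locate.** Choose $x\le y$ according to the first case that applies.

- **(A)** If $N(\varepsilon)=M\varepsilon^{-5}$, apply Lemma 5 to the scores $S(u,u)$, where $u$ ranges over the uniform grid of mesh $1/\lceil M/\varepsilon\rceil$. Let $x=y$ be the selected point.
- **(B)** If $N(\varepsilon)=s^{-1}\varepsilon^{-3}$, find anchors $a,b$ and divide $[a,b]$ into $\lceil\varepsilon/s\rceil$ equal intervals. Apply Lemma 5 to their scores, and let $[x,y]$ be the selected interval.
- **(C)** If $N(\varepsilon)=s^{-2}\varepsilon^{-2}$, find anchors $a,b$ and let $[x,y]=[a,b]$.

**Integrate.** Estimate each of the four terms of $\Phi(x,y)$ to accuracy $\varepsilon$ using Lemma 6. Let $\widehat\Phi$ be the sum of the estimates.

**Commit.** In all remaining rounds, post the single price $\hat\mu$ obtained by projecting $(1-\widehat\Phi)/2$ onto $[0,1]$.

---

**Theorem 1.** *For all $M\ge2$, $s\in[0,1]$, $T\in\mathbb N$, $\varepsilon\in(0,1]$, and $\nu\in\mathcal D_M$, the regret of LIC satisfies*
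$$R_T^\nu\le C\Big(N(\varepsilon)+Tg(\varepsilon)+M\ln(MT)\,\mathbb I\{s>0\}\Big).$$

*Proof.* Cases (B) and (C) occur only if $s>0$. The search for anchors costs at most $CM\ln(MT)$, and its failure contributes at most $1$ to the regret. In these two cases we condition on its success.

Each term of $\Phi(x,y)$ is a known factor in $[-1,1]$ times a quantity from Item 1 or Item 2 of Lemma 6, with $U$ constant or uniform on an interval. We show that the remaining exploration takes at most $CN(\varepsilon)$ rounds and that $\|S(x,y)\|_{L^2}\le C\varepsilon$.

*Case (A).* There are at most $CM/\varepsilon$ candidates. Their scores are $S(u,u)=2|h(u)|$, and each can be estimated to accuracy $\eta$ in $C\eta^{-4}$ rounds. Some grid point is within $\varepsilon/(2M)$ of a zero of $h$, so the smallest score is at most $2\varepsilon$. Lemma 5 gives $\|S(x,x)\|_{L^2}\le32\varepsilon$ in $CM\varepsilon^{-5}$ rounds. The last two terms of $\Phi(x,x)$ vanish, and the first two take $C\varepsilon^{-4}$ rounds.

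*Case (B).* Here $s\le\varepsilon$, so there are at most $2\varepsilon/s$ candidates. Each has length at most $s/\varepsilon\le ks$, where $k:=\lceil1/\varepsilon\rceil$. For $\eta\le\varepsilon$, Lemma 6 estimates a score to accuracy $\eta$ in
$$C(\eta^{-4}+k^2\eta^{-2})\le C\eta^{-4}$$
rounds. One candidate contains a zero of $h$, and its score is zero. Lemma 5 gives $\|S(x,y)\|_{L^2}\le30\varepsilon$ in $Cs^{-1}\varepsilon^{-3}$ rounds. Integration takes a further $C(\varepsilon^{-4}+k^2\varepsilon^{-2})\le Cs^{-1}\varepsilon^{-3}$ rounds.

*Case (C).* We have $S(a,b)=0$. Since $|h|\ge\frac18$ on $[0,a]\cup[b,1]$, the first three terms of $\Phi(a,b)$ take $C\varepsilon^{-2}$ rounds. The fourth takes $Cs^{-2}\varepsilon^{-2}$ rounds, with $k=\lceil1/s\rceil$.

In every case, Lemma 3 gives
$$\|\hat\mu-\mu\|_{L^2}\le\tfrac12\|\widehat\Phi-\Phi(x,y)\|_{L^2}+\tfrac12\|S(x,y)\|_{L^2}\le C\varepsilon .$$
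By Lemma 1, $\mathbb E\Delta(\hat\mu)\le Cg(\varepsilon)$. Each exploration round costs at most $1$, so the bound follows, also when the horizon is reached during exploration. ∎

### 3.2 Lower Bound

We first isolate the testing argument, which we will use twice. For a law $\nu_k$, we write $F_k,h_k,\mu_k,\Delta_k,\tau_k$ for the associated objects. We write $\mathrm{kl}$ for the Bernoulli Kullback–Leibler divergence, and use the standard bound
$$\mathrm{kl}(u,v)\le\frac{(u-v)^2}{v(1-v)}.$$
A quote $(p,q)$ is a *probe* if $p\le\frac13$.

**Lemma 7 (Testing).** *Let $\nu_1,\dots,\nu_{2K}$ be laws with bounded densities, and let $\mathcal Q_1,\dots,\mathcal Q_{2K}$ be sets of probes, with no quote belonging to more than four of them. Let $\tau_0$ be a measurable map from quotes to $[0,1]$. Suppose there are $\kappa,c_0,g_0>0$ and a price $\theta$ such that, for every $k$:*

1. *$\tau_k=\tau_0$ outside $\mathcal Q_k$, and $\mathrm{kl}(\tau_0,\tau_k)\le\kappa$ on $\mathcal Q_k$;*
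2. *$\frac13\le\mu_k\le\theta$ if $k\le K$, and $\mu_k\ge\theta$ if $k>K$;*
3. *$\Delta_k(\frac13)\ge c_0$ and $\Delta_k(\theta)\ge g_0$.*

*Then every algorithm satisfies*
$$\max_kR_T^{\nu_k}\ge\frac14\min\Big\{\frac{c_0K}{32\kappa},\ \frac{g_0T}2\Big\}.$$

*Proof.* For $k=0,\dots,2K$, let $\mathbb P_k$ be the law of the interaction when each quote $(p,q)$ returns a Bernoulli bit of mean $\tau_k(p,q)$. The function $\tau_0$ need not come from a valuation law.

Set $n:=\lfloor K/(32\kappa)\rfloor$. Stop the transcript when the $(n+1)$-th probe is posted, before its bit is drawn, or after round $T$ if there is no such probe. Let $E_+$ be the event that there are $n+1$ probes or that $P_t\ge\theta$ in at least $T/2$ rounds. Define $E_-$ in the same way with $P_t\le\theta$. Both events are determined by the stopped transcript, and at least one occurs. Suppose $\mathbb P_0(E_+)\ge\frac12$; the other case is symmetric, using the indices $k>K$.

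Let $n_k$ count the bits in the stopped transcript that come from quotes in $\mathcal Q_k$. Since $\sum_kn_k\le4n$, some $k\le K$ has $\mathbb E_0n_k\le4n/K$. By the chain rule, the divergence between the laws of the stopped transcript under $\mathbb P_0$ and $\mathbb P_k$ is at most $4n\kappa/K\le\frac18$. Pinsker's inequality gives $\mathbb P_k(E_+)\ge\frac14$.

By Lemma 1, $R_T^{\nu_k}\ge\mathbb E_k\sum_t\Delta_k(P_t)$. By the monotonicity in the same lemma, on $E_+$ this sum is at least $\min\{c_0(n+1),g_0T/2\}$. ∎

**Theorem 2.** *For all $M\ge2$, $s\in[0,1]$, $T\in\mathbb N$, and $\varepsilon\in(0,1]$,*
$$R_T^\star(M,s)\ge c\min\{N(\varepsilon),\,Tg(\varepsilon)\}.$$

*Proof.* Replacing $\varepsilon$ by $\varepsilon/54$ changes both terms by bounded factors, so assume $\varepsilon\le\frac1{54}$.

*The instances.* Let $H:=\min\{M,\frac1{4\varepsilon}\}\ge2$ and $\mu_0:=\frac{19}{48}$. Define
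$$J:=\Big[\mu_0-\frac1{16H},\,\mu_0+\frac1{16H}\Big],\qquad A:=\Big[0,\frac14\Big]\cup\Big\{x:\frac1{32}<|x-\mu_0|\le\frac1{16}\Big\}\cup\Big[\frac78,1\Big].$$
Let $\nu_0$ have density $2\,\mathbb I_A+H\,\mathbb I_J$. Its total mass is $\frac12+\frac18+\frac14+\frac18=1$, and its mean is
$$\frac12\cdot\frac18+\frac14\mu_0+\frac14\cdot\frac{15}{16}=\mu_0.$$
Since $\mu_0-\frac1{16}=\frac13$, its cdf equals $\frac12$ throughout $[\frac14,\frac13]$.

Set
$$K:=\max\Big\{1,\Big\lfloor\min\Big\{\frac M{108\varepsilon},\frac\varepsilon s\Big\}\Big\rfloor\Big\},\qquad w:=\frac1{108K}.$$
Divide $[\frac{30}{108},\frac{31}{108}]$ into closed intervals $I_1,\dots,I_K$ of length $w$. Divide $[\frac{32}{108},\frac{33}{108}]$ likewise into $I_{K+1},\dots,I_{2K}$. Our instances are
$$\nu_k:=(1-\varepsilon)\nu_0+\varepsilon\,\mathrm{Unif}(I_k),\qquad k=1,\dots,2K.$$
They belong to $\mathcal D_M$, because $\varepsilon/w\le M$. Their cdfs agree outside $[\frac14,\frac13]$. Inside this interval, $h_k$ equals $-\varepsilon$ to the left of $I_k$, equals $+\varepsilon$ to its right, and is linear on $I_k$.

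*The gaps.* Let $\theta:=(1-\varepsilon)\mu_0+\frac7{24}\varepsilon$. Then $\mu_k\le\theta-\frac\varepsilon{216}$ for $k\le K$, and $\mu_k\ge\theta+\frac\varepsilon{216}$ for $k>K$. Both $\theta$ and $\mu_k$ are within $\frac\varepsilon4\le\frac1{16H}$ of $\mu_0$, so they lie in $J$. By Lemma 1,
$$\Delta_k(\theta)=(1-\varepsilon)H(\mu_k-\theta)^2\ge c\,g(\varepsilon).$$
Also, $\mu_k\ge\frac13+\frac1{32}$, and the density of $\nu_k$ is at least $1$ on $[\frac13,\frac13+\frac1{32})$. Hence $\Delta_k(\frac13)\ge2^{-10}$.

*The feedback.* Let $\mathcal Q_k$ consist of the quotes for which $[p,q]$ meets $I_k$. These are probes. If $K=1$, there are only two sets. If $K\ge2$, then $s/w=108Ks\le108\varepsilon\le2$, so a quote belongs to at most four sets.

Suppose $[p,q]$ misses both $I_j$ and $I_k$. We claim that $\tau_j(p,q)=\tau_k(p,q)$. If the two intervals are on the same side of $[p,q]$, then $F_j=F_k$ on $[p,q]$. If they are on opposite sides, then one of $h_j,h_k$ equals $\varepsilon$ on $[p,q]$ and the other equals $-\varepsilon$. By (1), both probabilities are then $(1-\varepsilon^2)/2$.

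Define $\tau_0(p,q)$ as this common value if $[p,q]$ misses some $I_j$, and as $\tau_1(p,q)$ otherwise. Then $\tau_k=\tau_0$ outside $\mathcal Q_k$. At every quote, $\tau_0$ agrees with some $\tau_j$ with $j\ge1$, so it remains to bound $\mathrm{kl}(\tau_j,\tau_k)$ on $\mathcal Q_k$.

- If $s\le\frac1{36}$, every quote in $\mathcal Q_k$ has $[p,q]\subseteq[\frac14,\frac13]$. There $\tau_k\in[\frac14,\frac12]$, and (1) gives $|1-2\tau_j|\le\varepsilon^2+2\varepsilon s/w$ for every $j\ge1$. Thus $\mathrm{kl}(\tau_j,\tau_k)\le8(\varepsilon^2+216Ks\varepsilon)^2$.
- If $s>\frac1{36}$, note that $F_j$ and $F_k$ are everywhere within a factor $\frac{1+\varepsilon}{1-\varepsilon}$ of each other, as are $1-F_j$ and $1-F_k$. Therefore $|\tau_j-\tau_k|\le5\varepsilon\tau_k$, and $\mathrm{kl}(\tau_j,\tau_k)\le25\varepsilon^2\le C(Ks\varepsilon)^2$.

So Lemma 7 applies with $\kappa=C(\varepsilon^2+Ks\varepsilon)^2$.

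*Conclusion.* If $s\ge\varepsilon$, then $K=1$ and $K/\kappa\ge cs^{-2}\varepsilon^{-2}$. If $s<\varepsilon$, then $Ks\le\varepsilon$ and $K\ge\frac12\min\{\frac M{108\varepsilon},\frac\varepsilon s\}$, so
$$K/\kappa\ge cK\varepsilon^{-4}\ge c\min\{M\varepsilon^{-5},s^{-1}\varepsilon^{-3}\}.$$
In both cases $K/\kappa\ge cN(\varepsilon)$, and Lemma 7 gives the result. ∎

### 3.3 The Minimax Rates

Define
$$\Psi_1:=\min\Big\{MT^{5/7},\frac{(MT)^{3/5}}{s^{2/5}},\frac{\sqrt{MT}}s\Big\},\qquad\Psi_2:=\min\Big\{M^{1/6}T^{5/6},\frac{T^{3/4}}{s^{1/4}},\frac{T^{2/3}}{s^{2/3}}\Big\}.$$

**Theorem 3.** *Let $M\ge2$. The following hold with numerical implicit constants.*

1. *For every $T\in\mathbb N$, $\;R_T^\star(M,0)=\Theta\big(\min\{MT^{5/7},M^{1/6}T^{5/6},T\}\big)$.*
2. *For every $s\in[0,1]$ and $T\ge M^2$, $\;R_T^\star(M,s)=\Theta(\min\{\Psi_1,\Psi_2\})$. If $T\ge M^7$, this is $\Theta(\Psi_1)$.*

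*Proof.* If $s=0$ and $T<M$, Theorem 2 with $\varepsilon=1$ gives regret at least $cT$, which matches the trivial upper bound. Assume now that $T\ge M$.

The function $N$ is continuous and decreasing, while $Tg$ is continuous and increasing. Since $N(1)\le Tg(1)$, they cross at some $\varepsilon_\star\le1$. Their common value is
$$\Psi:=\max_{\varepsilon>0}\min\{N(\varepsilon),Tg(\varepsilon)\}.$$

Now pair one of the three terms of $N$ with one of the two terms of $Tg$. The two terms cross at a value at least $\Psi$, with equality for a pair that is active at $\varepsilon_\star$. The crossings with $TM\varepsilon^2$ are the three terms of $\Psi_1$, and the crossings with $T\varepsilon$ are those of $\Psi_2$. Thus $\Psi=\min\{\Psi_1,\Psi_2\}$.

Apply Theorems 1 and 2 at $\varepsilon_\star$. This proves Item 1. For $T\ge M^2$ we have
$$\Psi\ge\min\{\sqrt{MT},T^{2/3}\}\ge MT^{1/6}\ge cM\ln(MT),$$
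so the cost of the anchors is absorbed. Finally, if $T\ge M^7$, then $N(1/M)\le M^6\le Tg(1/M)$. Hence $\varepsilon_\star\le1/M$, the term $M\varepsilon^2$ is active, and $\Psi=\Psi_1$. ∎

## 4 Densities Bounded from Below

In this section $s=0$. Let $\mathcal D_M^+$ be the set of laws whose density lies in $[1/M,M]$ on all of $[0,1]$. Such a law has a unique median $m$, and
$$\frac2M|x-m|\le|h(x)|\le2M|x-m|.\tag{3}$$
The sign change of $h$ can no longer be hidden. However, every dyadic range of distances from $m$ contributes equally to the estimation error, and this costs a logarithmic factor.

### 4.1 Upper Bound

**Theorem 4.** *For every $M\ge2$ there is a constant $C_M$ such that, for every $T\ge2$, some single-price algorithm satisfies*
$$\sup_{\nu\in\mathcal D_M^+}R_T^\nu\le C_M\sqrt T\ln T.$$

*Proof.* Implicit constants in this proof depend on $M$. Let $L:=\lceil\frac18\log_2T\rceil$ and $n:=16^L$, so that $\sqrt T\le n\le16\sqrt T$.

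*Locate.* We construct $x_0=\frac12,x_1,\dots,x_L$ with $|x_j-m|\le2^{-j}$. Given $x_j$, put $r:=2^{-j}$ and cover $[x_j-r,x_j+r]\cap[0,1]$ by a grid of $O(1)$ points and mesh at most $r/(4M^2)$. Determine $|h|$ within $r/(4M)$ at each grid point by Item 3 of Lemma 6, and let $x_{j+1}$ minimize the estimates.

By (3), some grid point has $|h|\le r/(2M)$. If the estimates are correct, then $|h(x_{j+1})|\le r/M$, and so $|x_{j+1}-m|\le r/2$. With total failure probability at most $1/T$, this phase takes $O(\sum_{j<L}16^j\ln T)=O(nL)$ rounds. Failure contributes at most $1$ to the regret, so we condition on a successful outcome.

*Integrate.* For $j=1,\dots,L-1$, the set
$$\{x\in[0,1]:2^{-j}<|x-x_L|\le2^{1-j}\}$$
consists of at most two intervals, each of length at most $2^{-j}$. On each of them, $h(x)$ has the sign of $x-x_L$, and $|h|\ge2^{-j}/M$ by (3).

Estimate the integral of $h$ over each interval by Lemma 4, with $X$ uniform on the interval, $Y=1-2Z$, budget $n$, and $\gamma=2^{-j}/M$. After multiplying by the length of the interval, the estimate has variance $O(1/n)$ and bias $O(4^j/n)$. On the remaining set $\{|x-x_L|\le2^{1-L}\}$, the integral of $|h|$ is $O(4^{-L})$, and we estimate the integral of $h$ there by zero.

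The estimates are independent. Their sum has variance $O(L/n)$ and bias $O(4^L/n+4^{-L})=O(n^{-1/2})$. We thus obtain $\hat\mu\in[0,1]$ with $\mathbb E(\hat\mu-\mu)^2=O(L/n)$ in $O(nL)$ rounds.

*Commit.* Post $\hat\mu$ in the remaining rounds. By Lemma 1, the regret is $O(nL+TL/n)=O(\sqrt T\ln T)$. ∎

### 4.2 Lower Bound

**Theorem 5.** *There are numerical constants $c,T_0>0$ such that, for all $T\ge T_0$, every single-price algorithm satisfies*
$$\sup_{\nu\in\mathcal D_2^+}R_T^\nu\ge c\sqrt T\ln T.$$

*Proof.* Let $\nu_2$ have density $\frac32$ on $[0,\frac12]$ and $\frac12$ on $(\frac12,1]$. Then $\mu_2=\frac38$, and $h_2(\frac13-u)=-3u$ for $u\in[0,\frac13]$. Put $\beta:=(\sqrt T\ln T)^{-1/2}$, which is small when $T_0$ is large. Define
$$\psi(u):=\min\Big\{\frac u2,\ \beta\Big(\frac1u-3\Big)\Big\}\quad\text{for }0<u\le\tfrac13,\qquad\psi(0):=0 .$$
The first branch is active for $u\le\sqrt\beta$, and the second has slope at most $1$ in absolute value for $u\ge\sqrt\beta$. Hence $\psi$ is $1$-Lipschitz. It also vanishes at both endpoints.

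Define $\nu_1$ by $h_1(\frac13-u):=-3u+\psi(u)$ for $u\in[0,\frac13]$, and $h_1:=h_2$ on $[\frac13,1]$. Its density on $[0,\frac13]$ lies in $[1,2]$, so $\nu_1\in\mathcal D_2^+$.

We have $\psi\le\sqrt\beta$, and the second branch is active for $u\ge\sqrt{2\beta}$. For small $\beta$, the difference $\delta:=\mu_2-\mu_1=\frac12\int_0^{1/3}\psi$ therefore satisfies
$$\frac1{48}\ge\delta\ge\frac\beta2\Big(\ln\frac1{3\sqrt{2\beta}}-1\Big)\ge\frac\beta8\ln\frac1\beta .$$
Let $\theta:=(\mu_1+\mu_2)/2$. Both densities equal $\frac32$ on $[\frac13,\frac12]$, so Lemma 1 gives $\Delta_k(\frac13)\ge\frac32\cdot48^{-2}$ and $\Delta_k(\theta)=\frac38\delta^2$ for $k=1,2$.

The trade probabilities agree at prices above $\frac13$. At the price $\frac13-u$, identity (2) gives
$$0\le\tau_1-\tau_2\le3u\psi(u)\le3\beta(1-3u),\qquad\frac12\ge\tau_1\ge\tau_2\ge\frac{1-3u}2 .$$
Thus $\mathrm{kl}(\tau_2,\tau_1)\le36\beta^2$.

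Apply Lemma 7 with $K=1$, $\tau_0=\tau_2$, and $\mathcal Q_1=\mathcal Q_2$ the set of all probes. On one of the two instances, the regret is at least
$$c\min\{\beta^{-2},\,T\beta^2\ln^2(1/\beta)\}\ge c\sqrt T\ln T.\qquad∎$$

## 5 Conclusions and Open Problems

Knowing only which trades took place is enough to learn the best brokerage price. The main cost is finding where excess demand turns into excess supply, and a bid–ask spread reduces this cost at the rates we determined.

Several questions remain. Our algorithms use $M$, and we do not know whether the same rates are attainable without it. For positive spreads, the horizons $T<M^2$ are not characterized. For densities bounded from below, our bounds are tight in $T$ but do not identify the dependence on the density bounds. It would also be interesting to study one-bit feedback in the contextual models of [3, 4].

## A Proof of the Square Root Lemma

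**Smoothing.** Fix a $C^2$ function $\phi_1:\mathbb R\to\mathbb R$ that vanishes on $(-\infty,0]$, maps $[0,1]$ into $[0,1]$, and equals $\sqrt u$ for $u\ge1$. It is $\frac12$-Hölder and has a bounded second derivative. Set $\phi(u):=\lambda\phi_1(u/\lambda^2)$. Then
$$|\phi(u)-\phi(v)|\le C|u-v|^{1/2},\qquad|\phi''|\le C\lambda^{-3}.\tag{4}$$
If $z\ge\lambda$, then $\phi(z^2)=z$. If $\gamma\le z<\lambda$, then $\lambda=n^{-1/4}$ and $|\phi(z^2)-z|\le\lambda$. In both cases,
$$|\phi(z^2)-z|\le\frac1{\lambda^3n}.\tag{5}$$

**The levels.** Let $r$ range over the powers of two in $[1,n]$, and let $\bar r>n/2$ be the largest. To generate a variable $D_r$, draw one $X$ and $r$ conditionally independent copies of $Y$, with average $\overline Y_r$. Set $D_1:=\phi(\overline Y_1)$. For $r\ge2$, let $Y'$ and $Y''$ be the averages of the two halves of the sample, and set
$$D_r:=\phi\Big(\frac{Y'+Y''}2\Big)-\frac{\phi(Y')+\phi(Y'')}2 .$$
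The expectations telescope:
$$\sum_r\mathbb ED_r=\mathbb E\phi(\overline Y_{\bar r}).$$

By (4), $|D_r|\le C\min\{|Y'-Y''|^{1/2},\,\lambda^{-3}|Y'-Y''|^2\}$ for $r\geq2$. Given $X$, the difference $Y'-Y''$ is an average of $r/2$ independent, centered, bounded variables. Thus $\mathbb E|Y'-Y''|^4\le Cr^{-2}$ and $\mathbb E|Y'-Y''|\le Cr^{-1/2}$. It follows that
$$\mathbb ED_r^2\le C\min\{r^{-1/2},\lambda^{-6}r^{-2}\}\le\frac{C\pi_r^2}{\lambda^2r},\qquad\text{where }\pi_r:=\min\Big\{r\lambda^4,\frac1{r\lambda^4}\Big\}^{1/4}.$$
This also holds for $r=1$, because $|D_1|\le C$ and $\lambda\le1$. Summing two geometric series gives $\sum_r\pi_r\le C$.

**The estimator.** At each level $r$, average $k_r:=\lceil n\pi_r/r\rceil$ independent copies of $D_r$, and add these averages. The number of copies of $Y$ used is
$$\sum_rrk_r\le n\sum_r\pi_r+2n\le Cn.$$
The variance is at most
$$\sum_r\frac{\mathbb ED_r^2}{k_r}\le\frac C{\lambda^2n}\sum_r\pi_r\le\frac C{\lambda^2n}.$$
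The expectation is $\mathbb E\phi(\overline Y_{\bar r})$. Given $X$, the variable $\overline Y_{\bar r}$ has mean $z(X)^2$ and variance at most $50/n$. Taylor's theorem and (4) give
$$\big|\mathbb E\phi(\overline Y_{\bar r})-\mathbb E\phi(z(X)^2)\big|\le\frac C{\lambda^3n}.$$
Together with (5), this bounds the bias.

Finally, $\lambda^4n\ge1$, so the mean-square error is at most
$$\frac C{\lambda^2n}=C\min\Big\{\frac1{\sqrt n},\frac1{\gamma^2n}\Big\}.$$
This gives the last claim. ∎

## B Proof of the Halving Lemma

Start with all $B$ indices. At stage $\ell=0,1,\dots$ there are $B_\ell=\lceil B/2^\ell\rceil$ survivors. If only one remains, return it. Otherwise, estimate every surviving number to accuracy $\eta_\ell:=0.9^\ell\varepsilon$, and keep the $\lceil B_\ell/2\rceil$ indices with the smallest estimates.

At every stage that is run, $B_\ell\le2B/2^\ell$. Since $2\cdot0.9^4>1$, the total number of rounds is at most
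$$2AB\varepsilon^{-4}\sum_{\ell\ge0}(2\cdot0.9^4)^{-\ell}\le CAB\varepsilon^{-4}.$$

Condition on the history before stage $\ell$. Let $i$ be a survivor with the smallest true value, let $e_j$ be the estimation error of survivor $j$, and let $\xi_\ell\ge0$ be the increase in the smallest surviving true value during the stage.

If $i$ is kept, then $\xi_\ell=0$. Otherwise every kept index $j$ satisfies $S_j+e_j\le S_i+e_i$, and so $\xi_\ell\le|e_j|+|e_i|$. At least $B_\ell/2$ indices are kept. Summing over all indices present at the start of the stage, we get
$$\xi_\ell^2\le\frac2{B_\ell}\sum_j(|e_j|+|e_i|)^2,\qquad\text{hence}\qquad\mathbb E\xi_\ell^2\le8\eta_\ell^2 .$$
Since $S_{\hat\imath}-\min_jS_j=\sum_\ell\xi_\ell$, Minkowski's inequality gives
$$\|S_{\hat\imath}-\min_jS_j\|_{L^2}\le\sqrt8\sum_{\ell\ge0}\eta_\ell\le30\varepsilon.\qquad∎$$
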